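# How Far Does the Generalization Bound of Sharp-MAML Extend? Upper and Lower Bounds for One Sharpness-Aware Inner Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp-MAML applies sharpness-aware minimization (SAM) at both levels of model-agnostic meta learning. Its generalization bound is proved for SAM at the upper level and relies on uniform stability at the lower level, where SAM destroys it. We determine what replaces this bound for one full-batch inner SAM step with radius $\alpha$ and step size $\beta$. We consider bounded, Lipschitz, smooth losses with $k$ parameters and $M$ fixed tasks of $n$ samples each.

For the validation objective, the worst-case gap, taken uniformly over initializations, is of order $\sqrt{k/(nM)}+\alpha^2\beta^2\min\{1,\sqrt{k/M}\}$ up to a logarithmic factor when $k\le nM$. The lower bound needs a small outer radius or a large dimension. If the inner perturbation is reused after the outer one, as in the published algorithm, and the outer radius is small, a gap of order $\alpha^2\beta^2$ persists for all $n$ and $M$ with a single parameter.

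Nevertheless, the adapted models generalize within their tasks. If the Hessian is also Lipschitz, their generalization error is sub-Gaussian at scale $1/\sqrt n$, with no dependence on the dimension and no lower bound on the gradient norm.

## 1 Introduction

Model-agnostic meta learning (MAML) learns an initialization that is adapted to each task by a gradient step (Finn et al., 2017). Abbas et al. (2022) combined it with SAM (Foret et al., 2021). Their variants Sharp-MAML$_{\rm up}$, Sharp-MAML$_{\rm low}$ and Sharp-MAML$_{\rm both}$ use SAM in the meta-update, in the adaptation, and in both.

Their Theorem 2 concerns Sharp-MAML$_{\rm up}$ and has the form

$$\text{population loss}\le\text{sharpness-aware empirical loss}+\gamma_A+\tilde O\big(\sqrt{k/(nM)}\big),\tag{1}$$

where $\gamma_A=O(1/n)$ is the uniform stability of the inner gradient step. They remark that the argument extends to Sharp-MAML$_{\rm both}$, which performs best among the three in their experiments.

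An inner SAM step, however, normalizes the empirical gradient. A single example can reverse its direction, so $\gamma_A$ no longer tends to zero. This leads to our question.

> **What is the best bound of the form (1) when the adaptation step is sharpness-aware?**

### 1.1 Our contributions

Throughout, there is one full-batch inner step, the tasks are fixed, and the losses are bounded, Lipschitz and smooth. Our lower bounds apply to guarantees that hold uniformly over initializations, as PAC-Bayes guarantees do.

**(C1) A term that more samples per task cannot remove.** For the validation objective, $\gamma_A$ can be replaced by $\alpha^2\beta^2\min\{1,\sqrt{k/M}\}$, up to a logarithmic factor. This is optimal even for identical tasks, provided that the outer radius is at most $c\alpha\beta$ or the dimension is large enough (Theorem 1).

**(C2) No vanishing bound for the reused perturbation.** The published algorithm computes the inner perturbation before the outer one and then reuses it. For outer radius at most $c\alpha\beta$, we give one scalar problem on which the resulting objective has gap $\Omega(\alpha^2\beta^2)$ for every $n$ and $M$ (Theorem 2).

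**(C3) Sub-Gaussian generalization without uniform stability.** If the Hessian is Lipschitz, the gap between the test and training losses after one SAM step is $O(\sqrt{\ln(2/\delta)/n})$ with probability $1-\delta$, in every dimension (Theorem 3). This restores (1) for the training objective, with $\alpha\beta/\sqrt n+\beta/n$ in place of $\gamma_A$. That term is optimal when the outer radius is at most $\alpha/8$ (Theorem 4).

### 1.2 Technical challenges

A lower bound has to survive the outer maximization, which searches a whole ball. We use a radial construction in which the loss is essentially flat on that ball. Only the inner step leaves it, and whether it does so is decided by the sign of the sampling noise.

The hardest upper bound is (C3). The SAM direction can be a high-dimensional, discontinuous function of the sample, so neither covering numbers nor stability suffice alone. At confidence level $e^{-q}$, we split it into a part of dimension $O(q)$ and a part with small operator norm. Chaining handles the first part, and an exponential inequality on the discrete cube handles the second.

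### 1.3 Related work

**Generalization in meta learning.** The bound (1) builds on Farid and Majumdar (2021), who combine PAC-Bayes with uniform stability. Fallah et al. (2021) analyze MAML on recurring and unseen tasks under strong convexity. Anjum et al. (2025) give a PAC-Bayes analysis of a gradient-matching variant of Sharp-MAML. We know of no lower bounds for an inner SAM step.

**Sharpness-aware minimization.** The closest work is Schliserman et al. (2025). They show that multi-step SAM can have population risk bounded away from zero for every $n$, even on smooth convex realizable problems. Their upper bound also contains a radius term that does not decay with $n$. Theorem 3 shows that the generalization error of one step has no such term, without convexity. Our examples use their idea that normalization amplifies arbitrarily small gradients.

**Stability and concentration.** Nguyen-Cung and Nguyen (2026) proved the bound $O(\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/n})$ for $\gamma$-uniformly stable algorithms, and Dewasurendra (2026) showed that it is tight. It does not vanish for a SAM step. Even $\gamma\asymp1/\sqrt n$ would give only an exponential tail, whereas ours is Gaussian.

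Our cube inequality counts fixed points of a random threshold map. We claim no novelty for this device, which to our recollection also underlies the estimate of Nguyen-Cung and Nguyen. We combine it with a random-restriction argument of Rudelson and Vershynin (2007). Our bound on the mean uses hyperplane rounding (Goemans and Williamson, 1995) and the classical influence bound for monotone functions (O'Donnell, 2014).

## 2 Preliminaries and Motivations

### 2.1 Problem formulation

Fix task distributions $\mathcal P_1,\dots,\mathcal P_M$. Task $m$ has a training set $\mathcal D_m$ and a validation set $\mathcal D'_m$, each consisting of $n$ draws from $\mathcal P_m$. All draws are independent. For $\theta\in\mathbb R^k$, we write $\mathcal L(\theta;\mathcal D)$ and $\mathcal L(\theta;\mathcal P)$ for the empirical and population means of a jointly measurable loss $l(\theta;z)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

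**Assumption 1.** Each $l(\cdot;z)$ takes values in $[0,1]$, is 1-Lipschitz, and has a 1-Lipschitz gradient.

**Assumption 2.** Each $l(\cdot;z)$ has an $\ell_2$-Lipschitz Hessian.

Other constants in Assumption 1 can be absorbed by rescaling the loss and the step size.

We abbreviate $\alpha=\alpha_{\rm low}$, $\beta=\beta_{\rm low}$ and $\rho=\alpha_{\rm up}$, and take all three in $(0,1]$. Let $\mathsf N(x)=x/\|x\|$, with $\mathsf N(0)=0$. The inner step is

$$u(\theta;\mathcal D)=\mathsf N(\nabla\mathcal L(\theta;\mathcal D)),\qquad A(\theta;\mathcal D)=\theta-\beta\nabla\mathcal L\big(\theta+\alpha u(\theta;\mathcal D);\mathcal D\big).$$

The **validation objective** and its population version are

$$\hat F(\theta)=\frac1M\sum_m\mathcal L(A(\theta;\mathcal D_m);\mathcal D'_m),\qquad F(\theta)=\mathbb E\hat F(\theta).$$

The **training objective** and the test loss of the same adapted models are

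$$\hat R(\theta)=\frac1M\sum_m\mathcal L(A(\theta;\mathcal D_m);\mathcal D_m),\qquad R(\theta)=\frac1M\sum_m\mathcal L(A(\theta;\mathcal D_m);\mathcal P_m).$$

Abbas et al. state (1) for the validation objective, while the stability lemma in their proof evaluates the loss on the adaptation data. We therefore treat both.

**Generalization gap.** For a norm bound $\Lambda$, define

$$\mathcal G_F=\sup_{\|\theta\|\le\Lambda}\Big[\mathbb E_\epsilon F(\theta+\epsilon)-\max_{\|\epsilon\|\le\rho}\hat F(\theta+\epsilon)\Big],$$

where $\mathbb E_\epsilon$ averages uniformly over the ball of radius $\rho$, and maxima are understood as suprema. Define $\mathcal G_R$ in the same way. Put

$$\kappa=k\ln(1+\Lambda/\rho)+\ln(2/\delta).$$

A bound on $\mathcal G_F$ gives (1) at every $\theta$ with $F(\theta)\le\mathbb E_\epsilon F(\theta+\epsilon)$. Abbas et al. assume the Gaussian version of this inequality.

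Fixing the tasks is necessary for a rate in $nM$. If each sampled task has constant loss 0 or 1 with equal probability, the error on new tasks is of order $M^{-1/2}$ for all $n$.

### 2.2 Uniform stability does not decay for a SAM step

**Lemma 1.** There is a scalar loss satisfying Assumptions 1–2 with $\ell_2\le C/\alpha$ such that, for every $n$, the uniform stability of $A(0;\cdot)$ is at least $c\alpha\beta$.

The proof is in Appendix C.4. The existing argument can therefore only give (1) with an additive term of order $\alpha\beta$.

## 3 Theoretical Analysis of Sharp-MAML

### 3.1 Generalization analysis of the validation objective

**Theorem 1.**

(a) Under Assumption 1, with probability at least $1-\delta$,

$$\mathcal G_F\le C\sqrt{\frac{\kappa}{nM}}+C\alpha^2\beta^2\min\Big\{1,\sqrt{\frac\kappa M}\Big\}.$$

(b) Let $\Lambda\ge13$. Suppose that $\rho\le c\alpha\beta$ or $k\ge C\rho\ln(2M)/(\alpha\beta)$. Then there are identical tasks and a $C^\infty$ loss, satisfying Assumptions 1–2 with $\ell_2\le C/(\alpha\beta)$, such that with probability at least $c$,

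$$\mathcal G_F\ge c\min\Big\{1,\sqrt{\frac{k}{nM}}\Big\}+c\,\alpha^2\beta^2\min\Big\{1,\sqrt{\frac kM}\Big\}.$$

The proofs are in Appendices B and C.

**Comparison with MAML.** Part (a) also holds for $\alpha=0$, and the gap then vanishes as $n\to\infty$. By part (b), this fails for $\alpha>0$. Hence no extension of (1) to Sharp-MAML$_{\rm both}$, in the uniform sense above, can have $\gamma_A\to0$ as $n\to\infty$ with $M$ fixed. For the choice $\rho=\alpha$ used in the experiments of Abbas et al., the dimension condition is $k\ge C\ln(2M)/\beta$.

### 3.2 Reusing the inner perturbation

In $\hat F(\theta+\epsilon)$, the inner direction is computed at $\theta+\epsilon$. Algorithm 1 of Abbas et al. instead keeps the direction computed at $\theta$. Its perturbed objective is

$$\hat F^{\rm re}(\theta,\epsilon)=\frac1M\sum_m\mathcal L\Big(\theta+\epsilon-\beta\nabla\mathcal L\big(\theta+\epsilon+\alpha u(\theta;\mathcal D_m);\mathcal D_m\big);\mathcal D_m'\Big).$$

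**Theorem 2.** For each $\alpha,\beta$, there are a distribution $\mathcal P$ and a $C^\infty$ loss on $\mathbb R$, satisfying Assumptions 1–2 with $\ell_2\le C/(\alpha\beta)$, with the following property. Let all tasks equal $\mathcal P$ and let $0\le\rho\le c\alpha\beta$. For every $n$ and $M$, almost surely some $\theta\in[0,1]$ satisfies

$$\min\{F(\theta),\mathbb E_\epsilon F(\theta+\epsilon)\}\ge\max_{|\epsilon|\le\rho}\hat F^{\rm re}(\theta,\epsilon)+c\,\alpha^2\beta^2.$$

The proof is in Appendix C.3. The case $\rho=0$ is Sharp-MAML$_{\rm low}$. For $\rho>0$, Theorem 1(a) supplies a repair: recomputing the direction at $\theta+\epsilon$ gives an objective whose gap vanishes as $M\to\infty$.

### 3.3 Generalization analysis of the adapted models

The lower bounds above arise because a fresh training set can produce a different adapted model. The next result shows that each adapted model still generalizes from its own training set.

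**Theorem 3.** Fix $\theta$ and $\mathcal P$, draw $\mathcal D\sim\mathcal P^n$, and let

$$\Gamma=\mathcal L(A(\theta;\mathcal D);\mathcal P)-\mathcal L(A(\theta;\mathcal D);\mathcal D).$$

Under Assumption 1,

$$|\mathbb E\Gamma|\le\frac{\pi\alpha\beta}{\sqrt n}+\frac{2\beta}n.$$

Under Assumptions 1–2, with $K=1+\alpha^2\beta\ell_2$ and for every $\delta\in(0,1)$,

$$\mathbb P\Big(|\Gamma|>CK\sqrt{\ln(2/\delta)/n}\Big)\le\delta.$$

Up to the factor $CK$, this is Hoeffding's bound for a model chosen without looking at the data.

**Theorem 4.**

(a) Under Assumptions 1–2, with probability at least $1-\delta$,

$$\mathcal G_R\le\frac{\pi\alpha\beta}{\sqrt n}+\frac{2\beta}n+CK\sqrt{\frac{\kappa}{nM}}.$$

(b) Let $\Lambda\ge13$ and $\rho\le\alpha/8$. There are identical tasks and a loss, satisfying Assumptions 1–2 with $K\le C$, such that with probability at least $c$,

$$\mathcal G_R\ge c\Big(\frac{\alpha\beta}{\sqrt n}+\frac\beta n+\min\Big\{1,\sqrt{\frac k{nM}}\Big\}\Big).$$

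Theorems 3 and 4(a) are proved in Appendix D, and Theorem 4(b) in Appendix C.

## 4 Conclusions

For one inner SAM step on fixed tasks, we identified the term that replaces $\gamma_A$ in (1). It is $\alpha^2\beta^2\min\{1,\sqrt{k/M}\}$ for the validation objective and $\alpha\beta/\sqrt n+\beta/n$ for the training objective. In the stated parameter ranges and at constant confidence, the upper and lower bounds differ by at most a factor of order $\sqrt{\ln(1+\Lambda/\rho)}$. Our examples limit uniform guarantees. Whether a particular outer optimizer reaches the bad initializations remains open.

## References

- Abbas, M., Xiao, Q., Chen, L., Chen, P.-Y., and Chen, T. Sharp-MAML: Sharpness-aware model-agnostic meta learning. ICML, 2022.
- Anjum, U., Stockman, C., Luong, C., and Zhan, J. Domain-generalization to improve learning in meta-learning algorithms. arXiv:2508.09418, 2025.
- Dewasurendra, P. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
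- Fallah, A., Mokhtari, A., and Ozdaglar, A. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. NeurIPS, 2021.
- Farid, A. and Majumdar, A. Generalization bounds for meta-learning via PAC-Bayes and uniform stability. NeurIPS, 2021.
- Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.
- Montgomery-Smith, S. The distribution of Rademacher sums. Proc. AMS, 1990.
- Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
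- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Rudelson, M. and Vershynin, R. Sampling from large matrices: An approach through geometric functional analysis. J. ACM, 2007.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
- Schliserman, M., Vansover-Hager, S., and Koren, T. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.

---

# Supplementary Material

## A Probabilistic Tools

Write $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. We use standard properties of this norm, the Hoeffding and McDiarmid inequalities, symmetrization and contraction, and the following two facts.

**Fact 1** (Rudelson and Vershynin, 2013, Theorem 2.1 and Corollary 2.4; they credit the latter to Latała et al.). Let $s$ be uniform on $\{\pm1\}^n$. For every matrix $\mathbf Q\ne0$, vector $y$ and $t\ge0$,

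$$\mathbb P(\|\mathbf Qs\|>\|\mathbf Q\|_F+t)\le2e^{-ct^2/\|\mathbf Q\|^2},\qquad\mathbb P\big(\|\mathbf Qs-y\|<\tfrac12\|\mathbf Q\|_F\big)\le2e^{-c\|\mathbf Q\|_F^2/\|\mathbf Q\|^2}.$$

**Fact 2** (Montgomery-Smith, 1990). For $x>0$, the mean of $N$ independent uniform signs is at most $-c\min\{1,x/\sqrt N\}$ with probability at least $ce^{-Cx^2}$. Consequently, with probability at least $c$, one of $2^k$ independent such means is at most $-c\min\{1,\sqrt{k/N}\}$.

The next lemma is the usual PAC-Bayes argument with uniform distributions.

**Lemma 2.** Let $X_1(\theta),\dots,X_M(\theta)$ be jointly measurable. Suppose that for each $\theta$ they are independent and centered, with $\|X_m(\theta)\|_{\psi_2}\le\sigma$. Let $\bar X$ be their mean. With probability at least $1-\delta$,

$$|\mathbb E_\epsilon\bar X(\theta+\epsilon)|\le C\sigma\sqrt{\kappa/M}\quad\text{for all }\|\theta\|\le\Lambda.$$

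*Proof.* For each $\theta$ we have $\mathbb E\exp(cM\bar X(\theta)^2/\sigma^2)\le2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the average of this exponential over the ball of radius $\Lambda+\rho$ is at most $2/\delta$. Its average over any sub-ball of radius $\rho$ is then at most $e^\kappa$. Jensen's inequality finishes the proof. ∎

## B Proof of Theorem 1(a)

Fix $\theta$ and one task. Put

$$g=\nabla\mathcal L(\theta;\mathcal P),\quad\xi=\nabla\mathcal L(\theta;\mathcal D)-g,\quad u=\mathsf N(g+\xi),\quad\bar u=\mathsf N(g),$$

and let $\phi(v)=\theta-\beta\nabla\mathcal L(\theta+\alpha v;\mathcal D)$. The validation loss of the task is

$$\big[\mathcal L(\phi(u);\mathcal D')-\mathcal L(\phi(u);\mathcal P)\big]+\mathcal L(\phi(\bar u);\mathcal P)+\Delta,$$

where $\Delta=\mathcal L(\phi(u);\mathcal P)-\mathcal L(\phi(\bar u);\mathcal P)$.

The bracket has $\psi_2$-norm at most $C/\sqrt n$, by Hoeffding's inequality conditional on $\mathcal D$. The second term changes by at most $2\beta/n$ when one example changes. After centering, it therefore satisfies the same bound.

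To bound $\Delta$, note that $\|\phi(u)-\phi(\bar u)\|\le\alpha\beta\|u-\bar u\|$. Both points lie within $\beta(\|g\|+\|\xi\|+\alpha)$ of $\theta$. On the segment between them, the population gradient thus has norm at most $2\|g\|+\|\xi\|+\alpha\beta$. Using $\|u-\bar u\|\le2$ and $\|g\|\,\|u-\bar u\|\le2\|\xi\|$, we get

$$|\Delta|\le6\alpha\beta\|\xi\|+2\alpha^2\beta^2.$$

Let $\Delta_0$ be $\Delta$ clipped to $[-2\alpha^2\beta^2,2\alpha^2\beta^2]$, so that $|\Delta-\Delta_0|\le6\|\xi\|$. The variable $\|\xi\|$ has mean at most $1/\sqrt n$ and bounded differences $2/n$. Hence its $\psi_2$-norm is at most $C/\sqrt n$.

The centered validation loss is therefore a sum of two centered variables. One has $\psi_2$-norm at most $C/\sqrt n$, and the other is bounded by $4\alpha^2\beta^2$. Apply Lemma 2 to each with confidence $\delta/2$, using the deterministic bound on the second when it is smaller. The claim follows because $\max_\epsilon\hat F(\theta+\epsilon)\ge\mathbb E_\epsilon\hat F(\theta+\epsilon)$. ∎

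## C Lower Bounds

It suffices to give a separate example for each term, since the largest term is a constant fraction of their sum.

Let $c_0$ be a sufficiently small absolute constant. Let $\mathcal C$ be a maximal 6-separated subset of the ball of radius 12 in $\mathbb R^k$. Comparing volumes gives $|\mathcal C|\ge2^k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-2,2]$ and supported in $[-3,3]$.

### C.1 The term $\sqrt{k/(nM)}$

Let $z=(z_x)_{x\in\mathcal C}$ consist of independent uniform signs, and put

$$l(\theta;z)=\tfrac12+c_0\sum_{x\in\mathcal C}z_x\,\chi(\|\theta-x\|).$$

On the ball of radius $\rho$ around $x$, all gradients vanish, so $A(\theta;\mathcal D)=\theta$. On this ball $F=R=\frac12$, while each of $\hat F$ and $\hat R$ equals $\frac12$ plus $c_0$ times a mean of $nM$ signs. These means are independent across $x$. Fact 2 gives the required term in Theorems 1(b) and 4(b).

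### C.2 Proof of Theorem 1(b)

**The loss.** Set $r=c_0\alpha\beta$ if $\rho\le c_0\alpha\beta$, and $r=c_0\alpha\beta/3$ otherwise. Then either $\rho\le r$ or $\rho\ge3r$. Put $t_0=\max\{\rho,3r\}\le1$ and $H=c_0r^2$.

Fix two smooth functions with values in $[0,1]$:

- $b_0$ is supported in $[1,5]$ and equals 1 on $[2,4]$;
- $w_0$ is supported in $[\frac14,2]$ and equals 1 on $[\frac12,1]$.

Define the profile

$$W(t)=H\,b_0\Big(\frac{t-t_0}r\Big)+\frac{4r}\beta\int_t^\infty w_0\Big(\frac{y-t_0}\alpha\Big)dy,\qquad p=\tfrac12+W(0).$$

It is constant up to $t_0+r$, has a bump of height $H$, and then descends to zero by $t=3$. The bump and the descent do not overlap, since $5r\le\alpha/4$. For small $c_0$,

$$\tfrac12+W\le p+H,\qquad-4r\le\beta W'\le r.\tag{2}$$

Let $V$ be smooth, with $V(t)=t^2$ on $[0,1]$ and $V=0$ on $[2,\infty)$. Let the $z_x$ be independent and uniform on $[-1,1]$. For a small $\eta>0$, set

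$$l(\theta;z)=\tfrac12+\sum_{x\in\mathcal C}\big[W(\|\theta-x\|)+\eta z_xV(\|\theta-x\|)\big].$$

The supports of the summands have disjoint interiors. The bump varies only at radii at least $r$, and the descent only at radii at least $\alpha/4$. Their derivatives in $\theta$ of order $j=1,2,3$ therefore have norms at most $Cc_0r^{2-j}$ and $Cc_0\alpha^{2-j}$, respectively. For small $c_0$ and $\eta$, Assumptions 1–2 hold with $\ell_2\le C/(\alpha\beta)$.

**One inner step.** Let $\theta=x+te$, with $\|e\|=1$ and $0<t\le t_0$. The empirical gradient is $2\eta\bar z_xte$, where $\bar z_x$ is the sample mean. Thus $u=\operatorname{sgn}(\bar z_x)e$, and this sign is uniform for every $n$.

Once $u$ is fixed, the terms containing $\eta$ change the adapted point and its loss by $O(\eta)$. We omit them in the following two cases.

- **Outward direction, $u=e$.** Suppose $t\in[t_0-2r,t_0]$. Then $W'(t+\alpha)=-4r/\beta$. The adapted point has radius $t+4r\in[t_0+2r,t_0+4r]$, so its loss is $p+H$. For other $t$, its loss is at most $p+H$ by (2).
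- **Inward direction, $u=-e$.** If $t\ge\alpha$, the perturbed point lies in the flat region and $\theta$ does not move. Otherwise, the adapted point is $x+(t+\beta W'(\alpha-t))e$. By (2), its radius is at most $\max\{t_0+r,4r\}=t_0+r$. In both cases its loss is $p$.

At $t=0$ the point does not move, and its loss is also $p$.

**The gap.** Let $\theta_x=x+(t_0-\rho)e_1$, which has norm at most 13. The ball of radius $\rho$ around $\theta_x$ lies within distance $t_0$ of $x$. Let $\nu$ be the fraction of its volume at distance less than $t_0-2r$ from $x$.

If $\rho\le r$, then $\nu=0$. Otherwise $\theta_x=x$, and $\nu=(1-2r/\rho)^k\le e^{-2rk/\rho}$.

Let $\bar s_x$ be the mean of $\operatorname{sgn}(\bar z_x)$ over the $M$ training sets. The two cases above give

$$\mathbb E_\epsilon F(\theta_x+\epsilon)\ge p+\tfrac H2(1-\nu)-O(\eta),\qquad\max_{\|\epsilon\|\le\rho}\hat F(\theta_x+\epsilon)\le p+\tfrac H2(1+\bar s_x)+O(\eta).$$

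By Fact 2, there is an absolute $c_1>0$ such that, with probability at least $c$, some $x$ has $-\bar s_x\ge c_1\min\{1,\sqrt{k/M}\}$. The hypothesis on $\rho$ or $k$ ensures $\nu\le c_1/(2\sqrt M)$. Taking $\eta$ sufficiently small gives $\mathcal G_F\ge cH\min\{1,\sqrt{k/M}\}$. Since $H\ge c\alpha^2\beta^2$, the proof is complete. ∎

### C.3 Proof of Theorem 2

Use the profile $W$ above with $r=c_0\alpha\beta$ and $t_0=3r$, and assume $\rho\le r/2$.

Choose disjoint open intervals $I_1,I_2,\dots\subset[r,3r]$ that cover $[r,3r]$ up to a null set, with infinitely many of them inside $[3r/2,5r/2]$. Choose smooth functions $\omega_j$ that are positive on $I_j$ and zero elsewhere, with $C^{j+2}$-norm at most $2^{-j}$. Let the $z_j$ be independent and uniform on $[-1,1]$, and set

$$l(\theta;z)=\tfrac12+W(|\theta|)+\eta\sum_jz_j\int_{-\infty}^\theta\omega_j.$$

Here $\eta$ is a sufficiently small absolute multiple of $H$. This loss has the stated regularity and does not depend on $n$, $M$ or $\rho$.

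For $\theta\in I_j$, the inner direction is $\operatorname{sgn}(\bar z_j)$. The computation in C.2 uses only the starting point and the direction. From any starting point in $[r,3r]$, direction $+1$ gives loss $p+H+O(\eta)$ and direction $-1$ gives loss $p+O(\eta)$. Therefore $F\ge p+H/2-O(\eta)$ on every $I_j$.

For each $j$, all $M$ training sets have $\bar z_j<0$ with probability $2^{-M}$, and these events are independent across $j$. Almost surely, one of them occurs for some $I_j\subset[3r/2,5r/2]$. Take $\theta$ in that interval.

Every $\theta+\epsilon$ with $|\epsilon|\le\rho$ lies in $[r,3r]$, and every reused direction is $-1$. Hence $\max_\epsilon\hat F^{\rm re}(\theta,\epsilon)\le p+O(\eta)$. Both $F(\theta)$ and $\mathbb E_\epsilon F(\theta+\epsilon)$ exceed this maximum by at least $H/4$. ∎

### C.4 Proofs of Lemma 1 and Theorem 4(b)

Fix a smooth even function $\psi_0\ge0$ that vanishes on $[-\frac12,\frac12]$ and has derivative 1 on $[\frac34,\infty)$. Put $\psi(t)=\alpha^2\psi_0(t/\alpha)$. Let $z$ be uniform on $[-1,1]$. Writing $t$ for the first coordinate of $\theta$, set

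$$l(\theta;z)=\tfrac12+c_0\chi(t)\big(zt+\psi(t)\big).$$

Assumptions 1–2 hold with $\ell_2\le C/\alpha$, so $K\le C$. For $|t|\le\alpha/4$, the inner step sends $t$ to

$$t'=t-c_0\beta(\bar z+\alpha\operatorname{sgn}\bar z).$$

**Lemma 1.** Take $t=0$ and the two samples $(\pm1,0,\dots,0)$. Their outputs are opposite and have magnitude at least $c_0\alpha\beta$. Since $\psi$ is even, their losses at $z=1$ differ by at least $2c_0^2\alpha\beta$. ∎

**Theorem 4(b).** We have $0\le\psi(t')\le C(|t'|-\alpha/2)_+^2\le C(c_0\beta\bar z)^2$. Thus the test loss at $t'$ is at least $\frac12$. For small $c_0$, the training loss is at most

$$\tfrac12+c_0t\bar z-\tfrac12c_0^2\beta(\bar z^2+\alpha|\bar z|).$$

Let $\bar z_m$ be the mean of $\mathcal D_m$, and center the ball at $-\rho\operatorname{sgn}(\sum_m\bar z_m)e_1$. On this ball, $|t|\le2\rho\le\alpha/4$ and $t\sum_m\bar z_m\le0$. Therefore

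$$\mathcal G_R\ge\frac{c_0^2\beta}{2M}\sum_m(\bar z_m^2+\alpha|\bar z_m|).$$

The Paley–Zygmund inequality gives $\mathbb P(|\bar z_m|\ge c/\sqrt n)\ge c$. With probability at least $c/2$, this event therefore holds for at least a fraction $c/2$ of the tasks. This yields the terms $\alpha\beta/\sqrt n+\beta/n$, and C.1 yields the remaining term. ∎

## D Generalization Analysis of One SAM Step

### D.1 An exponential inequality on the cube

**Lemma 3.** Let $b_1,\dots,b_n$ be Euclidean vectors with $\sum_j\|b_j\|^2\le1$. For $J\subset[n]$, put

$$\Psi(J)=\sup_{\|x\|\le1}\sum_{j\in J}|\langle b_j,x\rangle|.$$

Suppose that $h_i:\{\pm1\}^n\to[-1,1]$ satisfy $|h_i(s)-h_i(s')|\le\Psi(\{j:s_j\ne s'_j\})$ for all $i,s,s'$. If $0<\lambda\le\frac18$ and $\lambda\Psi([n])\le\frac18$, then for uniform $s$,

$$\mathbb E\exp\Big(\lambda\sum_is_ih_i(s)\Big)\le2e^{C\lambda^2n}.$$

*Proof.* **Step 1: reduction to counting.** Let $U_i$ be independent and uniform on $[-1,1]$. Call $s$ *fixed* if $s_i(\lambda h_i(s)-U_i)>0$ for all $i$, and let $N$ be the number of fixed points. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,

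$$\mathbb EN=\sum_s\prod_i\frac{1+\lambda s_ih_i(s)}2\ge e^{-\lambda^2n}\,\mathbb E\exp\Big(\lambda\sum_is_ih_i(s)\Big).$$

Put $\zeta_j=2^{15+j}\lambda^2$ and $N_0=2^{4\zeta_0n}$. We will show that

$$\mathbb P(N\le N_0\mid s\text{ is fixed})\ge\tfrac12\quad\text{for every }s.\tag{3}$$

Multiplying (3) by $\mathbb P(s\text{ is fixed})$ and summing over $s$ gives $\mathbb EN\le2\mathbb E[N\mathbf 1_{N\le N_0}]\le2N_0$. This proves the lemma.

**Step 2: locating the other fixed points.** Condition on $s$ being fixed. Then

$$s_i(\lambda h_i(s)-U_i)=(1+\lambda s_ih_i(s))Y_i\ge Y_i/2,$$

where the $Y_i$ are independent and uniform on $[0,1]$. Let $S_\zeta=\{i:Y_i\le\zeta\}$.

Suppose that $s'$ is also fixed and differs from $s$ exactly on $J$. For $i\in J$ we have $s_i(\lambda h_i(s')-U_i)<0$. Subtracting gives $Y_i/2\le\lambda|h_i(s)-h_i(s')|\le\lambda\Psi(J)$. Hence

$$J\subset S_{\zeta(J)},\qquad\text{where }\zeta(J)=2\lambda\Psi(J)\le\tfrac14.\tag{4}$$

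**Step 3: random restriction.** For $0<\zeta\le1$, let

$$Z_\zeta=\sup_{\|x\|\le1}\sum_j(\mathbf 1_{j\in S_\zeta}-\zeta)|\langle b_j,x\rangle|\ge0.$$

With independent signs $\varepsilon_j$, symmetrization and contraction give

$$\mathbb EZ_\zeta\le2\,\mathbb E\Big\|\sum_{j\in S_\zeta}\varepsilon_jb_j\Big\|\le2\sqrt\zeta.$$

Also, $2\lambda\Psi(S_\zeta)\le2\lambda\zeta\Psi([n])+2\lambda Z_\zeta\le\zeta/4+2\lambda Z_\zeta$. By Markov's inequality, $2\lambda\Psi(S_\zeta)\le\zeta/2$ fails with probability at most $16\lambda/\sqrt\zeta$.

We have $\sum_{j\ge1}16\lambda/\sqrt{\zeta_j}<\frac14$ and $\mathbb P(|S_{\zeta_0}|>4\zeta_0n)\le\frac14$. So with probability at least $\frac12$, both of the following hold:

- $|S_{\zeta_0}|\le4\zeta_0n$;
- $2\lambda\Psi(S_{\zeta_j})\le\zeta_{j-1}$ for all $j\ge1$ with $\zeta_j\le1$.

On this event, suppose a set $J$ satisfying (4) had $\zeta(J)\in(\zeta_{j-1},\zeta_j]$ for some $j\ge1$. Then $\zeta_j\le\frac12$, and monotonicity of $\Psi$ would give $\zeta(J)\le2\lambda\Psi(S_{\zeta_j})\le\zeta_{j-1}$, a contradiction.

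Thus every such $J$ is a subset of $S_{\zeta_0}$, and $N\le N_0$. This proves (3). ∎

### D.2 Functions of a normalized sum

Equip $\mathbb R^k\times\{\pm1\}^n$ with the metric $\|v-v'\|+d_H(s,s')/n$, where $d_H$ is the Hamming distance.

**Lemma 4.** Let $a_0,\dots,a_n\in\mathbb R^k$ be arbitrary, and let $u(s)=\mathsf N(a_0+\sum_js_ja_j)$. Suppose that $f_i(v,s)\in[-1,1]$ and that both $f_i$ and $\nabla_vf_i$ are 1-Lipschitz. Then

$$\Big\|\sum_is_if_i(u(s),s)\Big\|_{\psi_2}\le C\sqrt n.$$

*Proof.* The sum is at most $n$ in absolute value. It therefore suffices to show, for each integer $1\le q\le n$, that its absolute value exceeds $C\sqrt{qn}$ with probability at most $5e^{-cq}$.

**Step 1: splitting the direction.** We find a subspace $E$ with $\dim E\le q+1$, and a matrix $\mathbf B$ with $\|\mathbf B\|_F\le1$ and $\|\mathbf B\|\le q^{-1/2}$, such that with probability at least $1-4e^{-cq}$,

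$$\|\mathbf Bs\|\le2\quad\text{and}\quad u(s)=y+t\mathbf Bs\ \text{ for some }y\in E,\ \|y\|\le1,\ t\in[0,2].\tag{5}$$

Let $\mathbf A$ have columns $a_1,\dots,a_n$ and nonzero singular values $\sigma_j$. If its rank is at most $q$, take $E=\operatorname{span}(a_0,\dots,a_n)$ and $\mathbf B=0$.

Otherwise, by continuity, there is $\mu>0$ with $\sum_j\min\{\sigma_j^2/\mu^2,1\}=q$. Put $\tau=\mu\sqrt q$. At most $q$ singular values exceed $\mu$. Let $E$ be spanned by their left singular vectors and $a_0$, and put $\mathbf B=P_{E^\perp}\mathbf A/\tau$. The two norm bounds on $\mathbf B$ follow.

Let $\mathbf T$ be the contraction that multiplies the $j$th left singular direction by $\min\{1,\mu/\sigma_j\}$ and fixes the orthogonal complement of these directions. Then $\|\mathbf{TA}\|_F=\tau$ and $\|\mathbf{TA}\|\le\mu$. By Fact 1, with probability at least $1-4e^{-cq}$,

$$\|a_0+\mathbf As\|\ge\|\mathbf Ta_0+\mathbf{TA}s\|\ge\tau/2\quad\text{and}\quad\|\mathbf Bs\|\le2.$$

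On this event, (5) holds with $y=P_Eu(s)$ and $t=\tau/\|a_0+\mathbf As\|$.

**Step 2: increments.** Let $\Omega$ be the set of pairs $\omega=(y,t)$ allowed in (5). It is convex, contains 0, and lies in a ball of radius 3 about 0 in dimension at most $3q$. Let $\Pi$ be the projection onto the ball of radius 2 in $\mathbb R^k$. Define

$$v_\omega(s)=y+t\,\Pi(\mathbf Bs),\qquad X(\omega)=\sum_is_if_i(v_\omega(s),s).$$

The map $\omega\mapsto v_\omega(s)$ is linear with norm at most 3. On the event (5), the sum in the lemma equals $X(\omega)$ for some $\omega\in\Omega$.

Fix distinct $\omega,\omega'\in\Omega$, and let $d=\|\omega-\omega'\|$. Put

$$h_i(s)=f_i(v_\omega(s),s)-f_i(v_{\omega'}(s),s)=\int_0^1\big\langle\nabla_vf_i(v_{\omega'+x(\omega-\omega')}(s),s),\,v_{\omega-\omega'}(s)\big\rangle dx.$$

Then $|h_i|\le3d$. Suppose that $s$ and $s'$ differ exactly on $J$. The gradient in the integrand changes by at most $2\|\mathbf B(s-s')\|+|J|/n$, and the other factor changes by at most $d\|\mathbf B(s-s')\|$. Thus

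$$|h_i(s)-h_i(s')|\le d\big(7\|\mathbf B(s-s')\|+3|J|/n\big).$$

Take $b_j=\frac12(\mathbf Be_j,1/n)\in\mathbb R^{k+1}$. These vectors satisfy

$$\sum_j\|b_j\|^2\le1,\quad\Psi([n])\le\sqrt{n/q},\quad\|\mathbf B(s-s')\|\le4\Psi(J),\quad|J|/n\le2\Psi(J).$$

Lemma 3 therefore applies to $\pm h_i/(34d)$ with $\lambda=\frac18\sqrt{q/n}$. By Markov's inequality, for $x>0$,

$$\mathbb P\big(|X(\omega)-X(\omega')|>xd\sqrt{qn}\big)\le4e^{Cq-xq/272}.\tag{6}$$

Applying Lemma 3 to $\pm f_i(0,s)/34$ gives the same bound for $|X(0)|$, with $d=1$.

**Step 3: chaining.** Let $\Omega_0=\{0\}$. For $j\ge1$, choose a $3\cdot2^{-j}$-net $\Omega_j\subset\Omega$ of size at most $(1+2^{j+1})^{3q}\le e^{6jq}$. Link each point of $\Omega_j$ to a point of $\Omega_{j-1}$ at distance at most $6\cdot2^{-j}$.

Apply (6) with $x=C_1j$ to all links at level $j$, and with $x=C_1$ to $X(0)$. For a large absolute constant $C_1$, all these bounds hold together with probability at least $1-e^{-q}$. Since $X$ is continuous,

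$$\sup_{\omega\in\Omega}|X(\omega)|\le C_1\sqrt{qn}\Big(1+6\sum_{j\ge1}j2^{-j}\Big)=13C_1\sqrt{qn}.$$

Together with (5), this proves the required tail bound. ∎

### D.3 Proofs of Theorems 3 and 4(a)

**Symmetrization.** Draw $2n$ independent examples $z_i^+,z_i^-$ from $\mathcal P$, and independent uniform signs $s_i$. Let $\mathcal D_s=(z_i^{s_i})_i$, and define

$$\phi(v,s)=\theta-\beta\nabla\mathcal L(\theta+\alpha v;\mathcal D_s),\qquad f_i(v,s)=l(\phi(v,s);z_i^-)-l(\phi(v,s);z_i^+).$$

Given the $2n$ examples, $\nabla\mathcal L(\theta;\mathcal D_s)$ is affine in $s$. Hence $u(s)=u(\theta;\mathcal D_s)$ has the form required in Lemma 4. The unused examples $z_i^{-s_i}$ are independent of $\mathcal D_s$, so

$$n\Gamma=\mathbb E\Big[\sum_is_if_i(u(s),s)\,\Big|\,\mathcal D_s\Big].\tag{7}$$

**Tail bound.** The map $\phi$ is 2-Lipschitz. Its Jacobian in $v$ is $-\alpha\beta\nabla^2\mathcal L(\theta+\alpha v;\mathcal D_s)$, which has norm at most 1 and is $2K$-Lipschitz. It follows that $|f_i|\le1$, that $f_i$ is 4-Lipschitz, and that $\nabla_vf_i$ is $8K$-Lipschitz.

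Apply Lemma 4 to $f_i/(8K)$, conditionally on the $2n$ examples. By (7) and Jensen's inequality,

$$\|\Gamma\|_{\psi_2}\le CK/\sqrt n.\tag{8}$$

This is the tail bound in Theorem 3.

**Mean bound.** Condition on the $2n$ examples, and let $s^i$ be $s$ with coordinate $i$ flipped. Pairing $s$ with $s^i$ gives

$$|\mathbb E\,s_if_i(u(s),s)|\le\mathbb E\|\phi(u(s),s)-\phi(u(s^i),s^i)\|\le\alpha\beta\,\mathbb E\|u(s)-u(s^i)\|+\frac{2\beta}n.\tag{9}$$

Let $g$ be a standard Gaussian vector, and put $h_g(s)=\operatorname{sgn}\langle g,u(s)\rangle$, with $\operatorname{sgn}0=0$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Therefore

$$\|u(s)-u(s^i)\|\le\tfrac\pi2\,\mathbb E_g|h_g(s)-h_g(s^i)|.$$

This inequality also holds if either vector is zero.

For fixed $g$, the function $h_g$ is the sign of an affine function of $s$. It is thus monotone in each coordinate $i$, in some direction $\varepsilon_i\in\{\pm1\}$. Consequently,

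$$\sum_i\mathbb E_s|h_g(s)-h_g(s^i)|=2\,\mathbb E_s\Big[h_g(s)\sum_i\varepsilon_is_i\Big]\le2\sqrt n.$$

Hence $\sum_i\mathbb E\|u(s)-u(s^i)\|\le\pi\sqrt n$. Summing (9) over $i$ and using (7) proves the mean bound, and completes the proof of Theorem 3. ∎

**Theorem 4(a).** For each $\theta$, the difference $R(\theta)-\hat R(\theta)$ is the mean of $M$ independent gaps $\Gamma_m(\theta)$. Their expectations are bounded by Theorem 3. By (8), Lemma 2 applies to $\Gamma_m-\mathbb E\Gamma_m$ with $\sigma=CK/\sqrt n$. The claim follows from $\max_\epsilon\hat R(\theta+\epsilon)\ge\mathbb E_\epsilon\hat R(\theta+\epsilon)$. ∎
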